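# Stochastic phase-cohesiveness of Kuramoto trees at a coupling strength independent of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time Kuramoto oscillators with noisy, heterogeneous exogenous frequencies on trees of bounded degree. The known conditions for stochastic phase-cohesiveness require a coupling strength $\kappa$ that grows with the number of oscillators. We prove that a size-independent coupling suffices on all but an arbitrarily small fraction of the edges. For every $\gamma>\pi/2$, the expected time-averaged fraction of edges whose relative phase exceeds $\gamma$ can be made as small as desired. The required coupling, sampling period $\tau$ and averaging time do not depend on the size or shape of the tree, or on the initial phases. The product $\kappa\tau$ is fixed and sufficiently small, and the noises are independent, with bounded densities and exponential tails. No phase-locked state needs to exist. The result covers the frequency-dependent network with mean frequencies bounded away from zero and positive, even when its random weights are often negative. For the undirected network the fraction is $O(\kappa^{-1/6})$, and the angle $\pi/2$ cannot be lowered on polynomial time horizons.

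## I. Introduction

A network of oscillators is phase-cohesive if neighboring phases stay within a prescribed angle [3]. In large biological networks, one would like this property to follow from the local coupling and the local noise, whatever the number $n$ of oscillators.

Jafarian, Mamduhi and Johansson [1] introduced stochastic phase-cohesiveness as recurrence of the relative phases. They treated undirected trees, and trees with the frequency-dependent coupling used to model explosive synchronization [4]. Other couplings and random graphs are considered in [2].

The coupling bounds in [1] are inversely proportional to the smallest eigenvalue of an edge Laplacian. They therefore grow at least like $n$ on trees of bounded degree, and like $n^2$ on a line. For the frequency-dependent network, [1] also assumes that the smallest eigenvalue of the randomly weighted edge Laplacian has positive expectation. With Gaussian noise, this fails on all sufficiently large trees.

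An analysis based on phase-locked states cannot remove this dependence on $n$. Locking on a tree requires each edge to carry the total frequency imbalance of the part it separates [6]. On a line with independent frequencies, this needs a coupling of order $\sqrt n$ [5], although specially correlated frequencies can avoid the growth [7]. Below the locking threshold, the loss of locking has been analyzed for a frequency gradient [8], and cluster formation has been studied by a nonrigorous renormalization method [9]. In this regime the phases keep slipping, and there is no Gibbs formula for their stationary law.

The main contribution of this paper is that both networks of [1] are nevertheless cohesive on almost all edges, almost all of the time, at a coupling independent of $n$. The result holds on every tree of bounded degree and from every initial condition, under the noise and sampling conditions of Section II. It needs no assumption on the edge Laplacian. It also implies that the mean frequencies of most neighbors nearly agree.

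We measure time spent in the cohesive range, edge by edge. This differs from recurrence of the whole phase vector, which does not quantify that time. To the best of our knowledge, no size-independent result of this kind was known for these models.

The proof has three ingredients.

1. An energy estimate shows that most parts of the tree move slowly.
2. A part with many incohesive edges has many unstable directions.
3. The rest of the network acts on that part through only a few boundary nodes. Their motion carries too little information to hold all of these directions in place.

The third ingredient follows the principle of the data-rate theorem [10]. We also use ideas from the volume lemma for hyperbolic systems [11], from quadratic-form cone criteria [12], and from the thin trapping regions used to prove escape from saddle points [13]. The guarantees of [13] concern descent of a fixed function until its whole gradient is small, which does not happen in the driven networks considered here.

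Section II states the problem. Sections III and IV treat the frequency-dependent and undirected networks. Section V gives consequences and analytical examples, and Section VI concludes.

**Notation:** Phases are real numbers, and $|\theta_{i,j}|\in[0,\pi]$ is the geodesic distance between $\theta_i$ and $\theta_j$ on the circle. For vectors, $|\cdot|$ is the Euclidean norm. The average over $0\le k<K$ is denoted by $\langle\cdot\rangle_K$. Constants $c,C>0$ may change from line to line. They depend only on the parameters $\Delta,b,\gamma$ below and, in Section III, on $\eta$. Further dependence is shown by subscripts.

## II. Preliminaries and Problem Statement

**Graph theory preliminaries:** Let $G(\mathcal V,\mathcal E)$ be a tree with $n\ge2$ nodes and maximum degree at most $\Delta$. Put

$$U(\theta)=\sum_{\{i,j\}\in\mathcal E}\big(1-\cos(\theta_i-\theta_j)\big),\qquad g_i=\frac{\partial U}{\partial\theta_i}=\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j).$$

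For $A\subset\mathcal V$, let $\partial A$ be the set of its outside neighbors, and let $\bar A=A\cup\partial A$. Let $H_A(\theta)$ be the Hessian of $U$ with respect to the phases in $A$. If $x$ vanishes outside $A$, then

$$x^TH_Ax=\sum_{\{i,j\}\in\mathcal E}\cos(\theta_i-\theta_j)(x_i-x_j)^2 .$$

Thus $\|H_A\|\le2\Delta$. Changing each phase by at most $\varepsilon$ changes $H_A$ by at most $4\Delta\varepsilon$ in norm.

For each integer $L\geq 1$, one can remove at most $n/L$ nodes so that every remaining component has at most $L$ nodes. To do so, root the tree and remove a deepest node whose subtree has more than $L$ nodes. Set that subtree aside and repeat. We call the resulting components *blocks*. They satisfy

$$\sum_A|\partial A|\le\Delta n/L .$$

Fix $\gamma\in(\pi/2,\pi)$, $\eta\in(0,1)$ and $L\ge4/\eta$, and put

$$\delta=-\cos\gamma,\qquad u=\delta\eta/8 .$$

An edge is *incohesive* if $|\theta_{i,j}|>\gamma$. Let $N_A$ be the number of incohesive edges with both ends in $A$. A block is *crowded* if

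$$N_A\ge\eta\,(|A|+L|\partial A|).\tag{1}$$

Counting separately the edges at removed nodes, in uncrowded blocks and in crowded blocks gives

$$\#\{\text{incohesive edges}\}\le3\Delta\eta n+\sum_{A\text{ crowded}}|A|.\tag{2}$$

**Lemma 1.** *If $A$ is crowded, then $H_A$ has at least $N_A/4$ eigenvalues that are at most $-2u$.*

*Proof.* Deleting the incohesive edges splits $A$ into $N_A+1$ pieces. At most $|\partial A|\le N_A/4$ pieces are adjacent to $\partial A$. At most $\eta|A|/4\le N_A/4$ pieces have more than $4/\eta$ nodes.

The pieces form a tree, which is two-colorable. Among the remaining pieces we can therefore choose at least $N_A/4$ pairwise nonadjacent ones, denoted $A_j$. Each has at least one outgoing edge, and all its outgoing edges are incohesive. For $x=\sum_jc_j\mathbf 1_{A_j}$,

$$x^TH_Ax\le-\delta\sum_jc_j^2\le-\frac{\delta\eta}{4}|x|^2 .$$

The min–max principle gives the claim. ∎

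### A. Problem statement

Let $w_i(k)$ be the noisy exogenous frequency of oscillator $i$, with mean $\omega_i$. Write

$$y_i(k)=\theta_i(k+1)-\theta_i(k),\qquad h=\kappa\tau .$$

The frequency-dependent network of [1] is

$$y_i(k)=\tau\,w_i(k)F_i(k),\qquad F_i(k)=1-\kappa\,g_i(\theta(k)),\tag{3}$$

and the undirected network is

$$y_i(k)=\tau\,w_i(k)-h\,g_i(\theta(k)).\tag{4}$$

Throughout, $\kappa\geq 3$ and the following assumption holds for a fixed $b\ge1$.

**Assumption 1.** The variables $w_i(k)$ are independent. Their laws do not depend on $k$, and they have densities bounded by $be^{-|x|/b}$. In (3), also $\omega_i\ge1/b$.

This includes Gaussian noise, whose values may be negative. Let $\mathcal F_k$ denote the history up to $\theta(k)$.

**Definition 1.** The *incohesive fraction* over $K$ steps is

$$\mathcal I_K(\gamma)=\frac1n\Big\langle\sum_{\{i,j\}\in\mathcal E}\mathsf P\big(|\theta_{i,j}(k)|>\gamma\big)\Big\rangle_K .$$

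**Problem.** Find $\kappa$, $\tau$ and $K$ that make $\mathcal I_K(\gamma)$ small for all trees of maximum degree at most $\Delta$, all noises satisfying Assumption 1, and all initial phases.

### B. Two estimates for both networks

**Lemma 2.** *Assume $h\le1/(4\Delta)$ in (4), or that $h$ is sufficiently small in (3). Let $K\ge\kappa/\tau$. Then*

$$\big\langle\boldsymbol E|g|^2\big\rangle_K\le Cn/\kappa^2,\qquad\big\langle\boldsymbol E|y|^2\big\rangle_K\le Cn\tau^2.\tag{5}$$

*For $m\le K$, let $\mathcal M_A(k,m,\varepsilon)$ be the event that $\sum_{l=k}^{k+m-1}|y_i(l)|>\varepsilon$ for some $i\in\bar A$. Then*

$$\frac1n\Big\langle\sum_A|A|\,\mathsf P\big(\mathcal M_A(k,m,\varepsilon)\big)\Big\rangle_K\le\frac{CLm^2\tau^2}{\varepsilon^2}.\tag{6}$$

*Proof.* We have $U(\theta+y)\le U(\theta)+g^Ty+\Delta|y|^2$. For (3), the conditional expected increment of $U$ is therefore at most

$$\frac\tau\kappa\sum_i\Big[\omega_i(F_i-F_i^2)+\Delta h\,\boldsymbol E[w_i^2]F_i^2\Big].$$

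For (4), it is at most

$$\tau g^T\omega-h|g|^2+2\Delta h^2|g|^2+Cn\tau^2 .$$

Both expressions are at most $(\tau/\kappa)(Cn-c\kappa^2|g|^2)$. Summing over time and using $0\le U\le2n$ gives the first bound in (5). The second follows from $\boldsymbol E[y_i^2|\mathcal F_k]\le C\tau^2(1+\kappa^2g_i^2)$.

For (6), use the Markov and Cauchy–Schwarz inequalities, and apply (5) over $2K$ steps. Each node belongs to at most $\Delta$ of the sets $\bar A$. ∎

The next lemma allows us to prescribe, or *pin*, selected increments at an explicit cost.

**Lemma 3.** *Let $\Pi$ be a finite deterministic set of pairs $(i,k)$. Suppose that, for $(i,k)\in\Pi$, the conditional law of $y_i(k)$ given $\mathcal F_k$ is bounded on $\mathbb R\setminus\{0\}$ by $q(z)\,dz$. Consider the joint law of the increments indexed by $\Pi$ and the frequencies not indexed by $\Pi$. On the set where these increments are nonzero, this law is bounded by*

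$$\Big(\bigotimes_{\Pi}q(z)\,dz\Big)\otimes(\text{the law of the unpinned frequencies}).$$

*Proof.* The listed variables determine the trajectory. Given $\mathcal F_k$, those with time index $k$ are independent. Write the joint law as a product of successive conditional laws, and bound each pinned factor by $q(z)\,dz$. ∎

Suppose that $\Pi$ contains all nodes of $\partial A$ throughout a time interval. The trajectory on $\bar A$ is then determined by its initial value, the pinned increments and the unpinned frequencies in $A$. The rest of the tree drops out.

## III. Stochastic Phase-Cohesiveness: Frequency-Dependent Network

Model (3) presents two difficulties. Its weights change sign, and its noise vanishes wherever $F_i=0$. We first show that noise spreads from node to node and does not disappear abruptly.

**Lemma 4.** *Assume $\tau+h\Delta\le1$.*

*(a) For $0<r<1$,*

$$\mathsf P\big(|F_i(k+1)|<r|F_i(k)|\ \big|\ \mathcal F_k\big)\le Cr^c .$$

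*(b) If $i$ and $j$ are at distance at most $d$, $x\ge\log\kappa$, and $|F_i(0)|\ge e^{-x}$, then*

$$\mathsf P\big(|F_j(d)|<e^{-C_{d,h}x}\big)\le Cd\,e^{-cx}.$$

*Proof.* Let $\psi(t)=a_0+a_1\sin(\varphi+\alpha t)$ with $|\alpha|\le1$, and let $w$ be any of the frequencies. We first prove that

$$\mathsf P\Big(|\psi(w)|<r\max_{|t|\le1}|\psi(t)|\Big)\le C\sqrt r .\tag{7}$$

We may assume $a_1\alpha\ne0$. Up to a constant, $|\psi|$ is a product of two factors of the form $f(t)=|e^{\mathrm i\alpha t}-\zeta|$, with $\zeta\in\mathbb C$. For one such factor, let $D=\max_{|t|\le1}f(t)$ and $\beta=D/|\alpha|$.

For $\rho\le1/2$, the set $\{f<\rho D\}$ meets each interval of length $2\pi$ in measure at most $2\pi\rho\beta$. Since $f$ is $|\alpha|$-Lipschitz, this set lies in $\{|t|\ge\beta/2-1\}$. Its probability is therefore at most

$$C\rho\beta e^{-\beta/(2b)}\le C\rho .$$

Applying this to both factors with $\rho=\sqrt r$ gives (7).

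For (a), regard $F_i(k+1)$ as a function of the frequencies at $i$ and its neighbors. It equals $F_i(k)$ when all of them are zero. In each variable separately it has the form $\psi$, because $|\tau F_j|\le1$. Replace the zeros by the actual frequencies one at a time, and apply (7) at most $\Delta+1$ times.

For (b), first let $j$ be a neighbor of $i$. As a function of $w_i(k)$, the quantity $F_j(k+1)$ has the form $\psi$ with $|a_1|=\kappa$ and $|\alpha|=\tau|F_i(k)|$. Its maximum modulus on $[-1,1]$ is at least $c\kappa\tau^2F_i(k)^2$. By (7), except with probability $Ce^{-x/2}$,

$$\log^+\frac1{|F_j(k+1)|}\le2\log^+\frac1{|F_i(k)|}+C_hx .$$

Iterate along the path from $i$ to $j$, and use (a) for any remaining steps. ∎

The following proposition is the central estimate. It shows that a block is unlikely to stay near a state with many unstable directions, whatever the rest of the tree does.

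**Proposition 1.** *Let $h$ be sufficiently small and $L=\lceil h^{-2}\rceil$. There is $\varepsilon\in(0,u/\Delta]$, depending only on $h,\Delta,\gamma,\eta$, with the following property. Let $A$ be a block with $|\partial A|\le|A|/(\eta L)$. Suppose that*

$$m\ge C_h\log\kappa,\qquad\max_{i\in\bar A}|F_i(0)|\ge m^{-3}.$$

*Let $\mathcal T$ be the event that both of the following hold:*

- *$H_A(\theta(1))$ has at least $\eta|A|/4$ eigenvalues that are at most $-u$;*
- *$|\theta_i(k)-\theta_i(1)|\le\varepsilon$ for all $i\in\bar A$ and $1\le k\le m$.*

*Then $\mathsf P(\mathcal T)\le C_he^{-c_hm}$.*

*Proof.* Put

$$M=\lceil h^{-1/4}\rceil,\qquad\Gamma=h^{-2},\qquad\varepsilon=u\Gamma^{-L-1},\qquad k_1=|\bar A| .$$

Let $\sigma\in(0,1)$ be a small constant, depending on $h$, which is fixed at the end.

*Step 1: Typical realizations.* Apply Lemma 4(b) with $x$ equal to a sufficiently small multiple of $m$. Except with probability $C_he^{-c_hm}$,

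$$\tau|F_i(k_1)|\ge e^{-\sigma m}\qquad(i\in\bar A).\tag{8}$$

Condition on $\mathcal F_{k_1}$, and assume (8) and the eigenvalue condition in $\mathcal T$.

Starting with step $k_1+1$, divide time into consecutive *slots* of $M$ steps. Let $k_2\le m$ be the end of the last complete slot. A slot is *good* if, for every $i\in A$, all its frequencies satisfy $|w_i(k)|\le M$ and their average is at least $\omega_i/2$.

By Bernstein's inequality, a slot is bad with probability at most $CLMe^{-cM}\le h^5$. Slots are independent. Except with probability $e^{-c_hm}$, the fraction of bad slots is thus at most $h^4$.

Put $\ell_i(k)=\log|y_i(k)|$. Except with probability $C_he^{-m}$,

$$|\ell_i(k_1)|+\sum_{k=k_1}^{k_2-2}|\ell_i(k+1)-\ell_i(k)|\le Cm\qquad(i\in\bar A).\tag{9}$$

To see this, note that the downward steps of $\log|F_i|$ have uniformly bounded conditional exponential moments, by Lemma 4(a). Their sum is at most $Cm$ outside an event of probability $e^{-m}$. The sequence $\log|F_i|$ starts above $-m$ and never exceeds $\log(1+\kappa\Delta)\le m$. Its upward steps therefore also sum to at most $Cm$. Finally, $|\log|w_i(k)||$ has a bounded exponential moment, so its sum is controlled in the same way. The constant in (9) does not depend on $h$.

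*Step 2: The cost of pinning.* Fix a pattern of bad slots with fraction at most $h^4$. There are at most $\exp(Ch^4m\log(1/h))$ such patterns. Pin the nodes of $\partial A$ at all steps $k_1\le k<k_2$. Pin all nodes of $A$ during the bad slots.

If $p_i$ is the density of $w_i$ and $F_i\neq0$, the conditional density of $y_i$ at $z\ne0$ is

$$\frac1{\tau|F_i|}\,p_i\Big(\frac z{\tau F_i}\Big)\le\frac C{|z|}.$$

Hence Lemma 3 applies with $q(z)=C/|z|$.

Consider a node pinned at $r\geq1$ times. Change variables to the signs of its increments, the first logarithm $\log|z|$, and the successive differences of these logarithms. By (9), the latter variables lie in an $\ell^1$-ball of radius $Cm$. Their total mass is at most

$$\frac{(Cm)^r}{r!}\le\Big(\frac{Cm}r\Big)^r .$$

For a boundary node this is at most $e^{Cm}$. For a node of $A$ we have $r\le h^4m$, so it is at most $\exp(Ch^4m\log(1/h))$. Since $|\partial A|\le Ch^2|A|$, the total mass, summed over all patterns, is at most

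$$\exp\big(Ch^2m|A|\big).\tag{10}$$

*Step 3: An invariant cone.* Fix the pinned increments. Fix also the unpinned frequencies after step $k_1$, so that the unpinned slots are good. The trajectory in $A$ is now a smooth function of

$$\xi=\theta_A(k_1+1).$$

Let $\mathcal Q$ be the set of $\xi$ for which the trajectory on $\bar A$ obeys the confinement condition of $\mathcal T$ from time $k_1+1$ to time $k_2$. Put $H=H_A(\theta(1))$.

The difference $x$ of two trajectories from $\mathcal Q$ is constant during bad slots. During good slots it satisfies

$$x(k+1)=x(k)-hW(k)H(k)x(k),\qquad\|H(k)-H\|\le4\Delta\varepsilon .\tag{11}$$

Here $W(k)=\operatorname{diag}(w_i(k))$, and $H(k)$ is the Hessian averaged along the segment between the two states. Tangent vectors along a trajectory from $\mathcal Q$ satisfy an equation of the same form.

The matrix $H$ has at most $L$ eigenvalues. Among the intervals $(-u\Gamma^{-j},-u\Gamma^{-j-1})$, $0\le j\le L$, one therefore contains no eigenvalue. Write it as $(-\Gamma\mu,-\mu)$, so that $\mu\geq\varepsilon$ and $\Gamma\mu\le u$.

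Let $E$ be the spectral subspace of the eigenvalues at most $-\Gamma\mu$, and let $P_E$ be the orthogonal projection onto it. Define

$$\Phi(x)=-x^THx-2\mu|x|^2 .$$

Then

$$\Phi(x)\ge\mu|x|^2\quad(x\in E),\qquad\Phi(x)\le C|P_Ex|^2\quad(x\in\mathbb R^A).\tag{12}$$

Suppose that $\Phi(x)\ge0$, and put $f=Hx$. The spectral gap gives

$$2\mu|x|^2\le-x^THx\le\frac{|f|^2}{\Gamma\mu}+\mu|x|^2 .$$

It follows that

$$\varepsilon|x|\le\mu|x|\le h|f| .\tag{13}$$

Start a good slot at $x$. Since $hM^2$ is small, (11) and (13) give, by induction within the slot,

$$|x(k)-x|\le2hM^2|f|,\qquad|H(k)x(k)-f|\le ChM^2|f| .$$

The change $s$ over the whole slot is therefore

$$s=-h\sum_kW(k)f+O(h^2M^4|f|).$$

The slot averages of the frequencies are at least $1/(2b)$, and $hM^3\to0$ as $h\to0$. Using (13) once more,

$$\begin{aligned}\Phi(x+s)-\Phi(x)&=-2f^Ts-4\mu x^Ts+O(|s|^2)\\&\ge\big(hM/b-Ch^2M^4\big)|f|^2\ \ge\ chM|Hx|^2 .\end{aligned}\tag{14}$$

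In particular, the cone $\{\Phi>0\}$ is invariant.

*Step 4: Volume growth.* Transport $E$ by the tangent dynamics along a trajectory from $\mathcal Q$. Let $T$ be its image at the beginning of a good slot. By (12) and (14), $\dim T=\dim E$ and $\Phi$ is positive definite on $T$.

Let $T'\subset T$ consist of the vectors orthogonal to all eigenvectors with eigenvalues in $(-u,-\Gamma\mu]$. The eigenvalue condition gives $\dim T'\ge\eta|A|/4$. On $T'$ we have

$$\Phi(x)\le|Hx|^2/u .$$

By (14) and the min–max principle, the slot multiplies the determinant of the transported form $\Phi$ by at least

$$(1+chMu)^{\eta|A|/4}.$$

There are at least $m/(2M)$ good slots, and bad slots leave this determinant unchanged.

Restrict the map $\xi\mapsto P_E\theta_A(k_2)$ to a translate of $E$. By (12), its Jacobian determinant has modulus at least $c_he^{chm|A|}$ at every point of $\mathcal Q$. The map is also injective on the points of $\mathcal Q$ in that translate. Indeed, a nonzero initial difference in $E$ stays in $\{\Phi>0\}$, where $P_Ex\ne0$.

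The image of these points and the set $\mathcal Q$ both have diameter at most $2\varepsilon\sqrt L$. The change-of-variables formula and Fubini's theorem yield

$$\operatorname{Leb}(\mathcal Q)\le C_he^{-chm|A|}.$$

By (8), the density of $\xi$ is at most $(be^{\sigma m})^{L}$. Together with Lemma 3 and (10), this bounds the probability of $\mathcal T$, outside the exceptional events of Step 1, by

$$C_h\exp\big(\sigma Lm+Ch^2m|A|-chm|A|\big).$$

Choose $h$ so that $Ch^2\le ch/4$, and then $\sigma$ so that $\sigma L\le ch/4$. ∎

**Theorem 1.** *Consider network (3) under Assumption 1. Fix $\Delta$, $b$, $\gamma\in(\pi/2,\pi)$ and $\eta_0>0$. There is $h_0>0$ such that, for each $h\in(0,h_0]$, there is $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $\tau=h/\kappa$, there is $K_0$ such that*

$$\mathcal I_K(\gamma)\le\eta_0\qquad\text{for all }K\ge K_0 .$$

*The constants $h_0,\kappa_0,K_0$ are the same for all trees of maximum degree at most $\Delta$, all admissible frequency laws and all initial phases.*

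*Proof.* Take $\eta=\min(\eta_0,1)/(10\Delta)$. Choose $h_0$ so small that $L=\lceil h^{-2}\rceil\geq4/\eta$ and the preceding results apply. Let $m_0=\lceil C_h\log\kappa\rceil$, with $C_h$ as in Proposition 1.

Fix a block $A$ and a time $k$. By (1), only blocks with $|\partial A|\le|A|/(\eta L)$ can be crowded, so we assume this inequality. Put

$$Y(l)=\max_{i\in\bar A}|F_i(l)| .$$

The noise in the block may be extremely weak at time $k$. We therefore look back to a time when it was still appreciable. Let $r\in\{0,\dots,k\}$ be the smallest integer satisfying

$$Y(k-r)\ge(r+1)^{-3},\tag{15}$$

if there is one.

Suppose that $A$ is crowded at time $k$, that $r$ exists, and that the following two conditions hold:

- (i) $|w_i(l)|\le\sqrt\kappa\,(k-l+1)$ for all $i\in\bar A$ and $0\le l\le k$;
- (ii) the event $\mathcal M_A(k,m_0,\varepsilon/4)$ does not occur.

By the minimality of $r$, for $k-r<l<k$ and $i\in\bar A$,

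$$|y_i(l)|\le\tau\sqrt\kappa\,(k-l+1)^{-2}.$$

For large $\kappa$, all phases in $\bar A$ between times $k-r+1$ and $k+m_0$ are therefore within $\varepsilon/4$ of their values at time $k$.

By Lemma 1 and $\Delta\varepsilon\le u$, the matrix $H_A(\theta(k-r+1))$ has at least $\eta|A|/4$ eigenvalues that are at most $-u$. Thus the event $\mathcal T$ of Proposition 1 occurs with starting time $k-r$ and length $m=r+m_0$. Its hypothesis on $F$ holds by (15).

Apply the Markov property at each possible deterministic starting time. The probability of this case is at most

$$\sum_{r\ge0}C_he^{-c_h(r+m_0)}.$$

Condition (i) fails with probability at most $C_he^{-c\sqrt\kappa}$. By (6), failures of (ii) contribute at most $C_hm_0^2\tau^2$ to the averaged fraction of nodes in crowded blocks. All three quantities tend to zero as $\kappa\to\infty$. Choose $\kappa_0$ so that their sum is at most $\eta$.

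It remains to treat the case in which $r$ does not exist. Let

$$\mathcal Z=\{i:|F_i(0)|\ge1/2\},\qquad d=\lceil3\kappa\Delta/\eta\rceil .$$

Decompose the tree a second time, into components of size at most $d$. A component $A'$ that misses $\mathcal Z$ satisfies

$$\frac{|A'|}2\le\sum_{i\in A'}(1-F_i(0))=\kappa\sum_{i\in A'}g_i(\theta(0))\le\kappa|\partial A'| .$$

Consequently, at most $(1+2\kappa\Delta)n/d\le\eta n$ nodes are farther than $d$ from $\mathcal Z$. The original blocks consisting entirely of such nodes contribute at most $\eta$.

Every other block contains a node within distance $d$ of $\mathcal Z$. If $r$ does not exist and $k\geq d$, then

$$Y(d)<(k-d+1)^{-3}.$$

By Lemma 4(b), this has probability at most $\eta$ once $k\ge k_0$, where $k_0$ depends only on $\kappa,h,\Delta,b,\eta$.

Take $K_0\ge\max(\kappa/\tau,\,m_0,\,k_0/\eta)$, so that the times before $k_0$ contribute at most $\eta$. Inequality (2) now gives

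$$\mathcal I_K(\gamma)\le(3\Delta+4)\eta\le\eta_0 .\qquad∎$$

**Remark 1.** The bound is uniform in $\theta(0)$. It therefore also holds when the relative phases start from a stationary law. Under every stationary law, the expected number of incohesive edges is at most $\eta_0n$.

**Remark 2.** Acyclicity is used in the block decomposition and in Lemma 1. Proposition 1 itself holds for connected sets of at most $L$ nodes in any graph of maximum degree at most $\Delta$.

## IV. Stochastic Phase-Cohesiveness: Undirected Network

In (4), the noise does not degenerate and the coupling weights are constant. This gives an explicit sampling condition, averaging time and rate.

**Theorem 2.** *Consider network (4) under Assumption 1. Fix $\gamma\in(\pi/2,\pi)$ and $h=\kappa\tau\le1/(4\Delta)$. For every tree of maximum degree at most $\Delta$, all initial phases and all $K\ge\kappa/\tau$,*

$$\mathcal I_K(\gamma)\le C_h\,\kappa^{-1/6}.$$

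*Proof.* We may assume that $\kappa$ is large. Put

$$\eta=\kappa^{-1/6},\qquad L=\lceil\eta^{-2}\log^2\kappa\rceil,\qquad\varepsilon=c_1/L,$$

where $c_1>0$ is a small constant. Suppose that $A$ is crowded at time $0$, and write $N=N_A$. We bound the probability that all phases in $\bar A$ remain within $\varepsilon$ of their initial values for $L$ steps.

Pin $\partial A$ during these steps. Lemma 3 applies with $q=b/\tau$, and the pinned increments lie in $[-1,1]$. Their total mass is at most $(C_h\kappa)^{L|\partial A|}$.

Fix the pinned increments and the frequencies in $A$ after step $0$. Let $\mathcal Q$ be the set of values of $\xi=\theta_A(1)$ that give a confined trajectory. Let $E$ be the spectral subspace of $H=H_A(\theta(0))$ for the eigenvalues at most $-u$. By Lemma 1, $\dim E\ge N/4$.

For the difference $x$ of two confined trajectories, put

$$a=|P_Ex|,\qquad a'=|(I-P_E)x| .$$

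Since $x(k+1)=(I-hH)x(k)+O(\varepsilon|x(k)|)$ and $h\|H\|\le1/2$,

$$\begin{aligned}a(k+1)&\ge(1+hu)\,a(k)-C\varepsilon\,(a(k)+a'(k)),\\a'(k+1)&\le(1+hu)\,a'(k)+C\varepsilon\,(a(k)+a'(k)).\end{aligned}$$

Suppose that the initial difference is a nonzero vector in $E$. While $a'/a\le1$, this ratio increases by at most $C\varepsilon$ per step. For small $c_1$, it thus remains at most $1$ through time $L$.

Because $\varepsilon=o(hu)$, the quantity $a$ grows by a factor of at least $1+hu/2$ at every step. Confinement gives $a(L)\le2\varepsilon\sqrt L\le1$. Every section of $\mathcal Q$ parallel to $E$ therefore has diameter at most $e^{-c_h\eta L}$. As $\mathcal Q$ has diameter at most $1$,

$$\operatorname{Leb}(\mathcal Q)\le e^{-c_h\eta LN}.$$

The density of $\xi$ is at most $(C_h\kappa)^{|A|}$. By (1), the probability of confinement is at most

$$(C_h\kappa)^{|A|+L|\partial A|}e^{-c_h\eta LN}\le\exp\Big(\frac N\eta\big(C_h\log\kappa-c_h\log^2\kappa\big)\Big)\le\frac1\kappa .$$

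The same estimate holds at every starting time, by the Markov property. A block that is not confined undergoes the event $\mathcal M_A(k,L,\varepsilon)$. Hence (2) and (6) give

$$\mathcal I_K(\gamma)\le3\Delta\eta+\kappa^{-1}+CL^5\tau^2 .$$

The last term is $O(\kappa^{-1/3}\log^{10}\kappa)$, which proves the theorem. ∎

## V. Consequences and Examples

The two corollaries below apply to either network under the conditions of Lemma 2. The first shows that neighbors become entrained in frequency, even when the tree has no locked state.

**Corollary 1.** *Let $v_i=(\theta_i(K)-\theta_i(0))/(K\tau)$ be the observed mean frequency. Then*

$$\frac1n\sum_{\{i,j\}\in\mathcal E}\boldsymbol E|v_i-v_j|\le C\Big(\sqrt{\mathcal I_K(3\pi/4)}+\frac1\kappa\Big).$$

*Proof.* Choose a smooth function $f$ with $f(\varphi+2\pi)=f(\varphi)+2\pi$ and $f'=0$ on $[-3\pi/4,3\pi/4]$. In one step, $f(\theta_i-\theta_j)$ changes by at most

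$$C|y_i-y_j|\,\mathbf 1_{\{|\theta_{i,j}|>3\pi/4\}}+C|y_i-y_j|^2 .$$

The function $f(\varphi)-\varphi$ is bounded. Sum over time and edges, divide by $nK\tau$, and use the Cauchy–Schwarz inequality together with (5). ∎

The second corollary improves the angle when few edges separate two large parts of the tree. Let $\beta_\ell n$ be the number of edges whose removal leaves two components, each with more than $\ell$ nodes.

**Corollary 2.** *For $0<\gamma\le\pi/4$ and every $\ell\geq1$,*

$$\mathcal I_K(\gamma)\le\mathcal I_K(3\pi/4)+\beta_\ell+\frac{C\ell^2}{\kappa^2\sin^2\gamma}.$$

*Proof.* Root the tree at a centroid. Every edge $\{i,j\}$ not counted by $\beta_\ell$ cuts off a descendant subtree $S$ with at most $\ell$ nodes. For such an edge,

$$\sin^2(\theta_i-\theta_j)=\Big(\sum_{l\in S}g_l\Big)^2\le\ell\sum_{l\in S}g_l^2 .$$

The subtrees containing a given node are nested, so each node belongs to at most $\ell$ of these sets. If $\gamma<|\theta_{i,j}|\le3\pi/4$, then $\sin|\theta_{i,j}|\ge\sin\gamma$. Markov's inequality and (5) finish the proof. ∎

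For complete binary trees, $\beta_\ell\le C/\ell$. On these trees, a size-independent coupling therefore brings almost all relative phases within any prescribed positive angle. On a line, the angle in Theorem 2 cannot be improved.

**Proposition 2.** *Consider (4) on a line, with identically distributed frequencies and fixed $h\le1/8$. Fix $0<\gamma<\gamma'<\pi/2$ and $p\ge1$. Suppose that $\kappa\le K\le\kappa^p$, $n\ge K^2$, and $\theta_i(0)=i\gamma'$. Then $\mathcal I_K(\gamma)\to1$ as $\kappa\to\infty$.*

*Proof.* Influence travels at most one edge per step. All but $O(K)$ edges therefore evolve up to time $K$ as on the infinite line.

Put $x_i=\theta_{i+1}-\theta_i-\gamma'$. Let $\nabla$ and $D$ denote the first and second differences, and let $P=I+h\cos\gamma'\,D$. Then

$$x(k+1)=Px(k)+\tau\nabla w(k)+hDR(k),\qquad|R_i(k)|\le x_i(k)^2/2 .$$

The kernel $P^t$ is that of a lazy random walk. It is unimodal, with maximum $O((1+t)^{-1/2})$, so $\|\nabla P^t\|_1=O((1+t)^{-1/2})$. Splitting $P^t$ into two factors gives

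$$\|DP^t\|_1=O((1+t)^{-1}),\qquad\|\nabla P^t\|_2^2=O((1+t)^{-3/2}).$$

Fix an edge away from the ends. Its domain of dependence contains $O(K^2)$ space-time points. By Bernstein's inequality, with probability tending to one, the accumulated linear noise term is at most $\tau\log^2\kappa$ at all these points.

The accumulated nonlinear term is at most $O(\log K)$ times the largest earlier value of $x_i^2$ in that domain. Induction on time gives $|x_i(k)|\le2\tau\log^2\kappa$ throughout the domain. This is less than $\gamma'-\gamma$ for large $\kappa$. ∎

**Remark 3.** An exceptional set of edges is unavoidable. In (4) with Gaussian noise, fix $\kappa,\tau$ and $\gamma<\pi$, and take a matching of order $n$. Given the past, its edges become incohesive independently, each with probability bounded below. The probability that all edges are cohesive at any given time $k\geq1$ is thus exponentially small in $n$.

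**Remark 4.** Noise is also necessary. On a long line, take $\theta_{i+2}(0)=\theta_i(0)+\pi$ and let the frequencies alternate between two different constants. Without noise, $g_i=0$ until the influence of the ends arrives. The interior oscillators then run at their own frequencies and pass through every relative phase, however large $\kappa$ is. The energy estimate (5) alone cannot exclude this behavior.

## VI. Conclusions

This paper showed that, on trees of bounded degree, a coupling independent of the network size keeps the relative phases within any angle greater than $\pi/2$ on almost all edges, in expected time average. The result applies to undirected networks and to frequency-dependent networks with positive mean frequencies and sign-changing weights. It holds under Assumption 1 with $\kappa\tau$ fixed and small, and it does not require a phase-locked state.

Several questions remain. Theorem 1 gives no explicit rate, and its bound on $\kappa\tau$ depends on the desired fraction. The exponent $1/6$ in Theorem 2 is not claimed to be optimal. The optimality of $\pi/2$ was proved for the undirected network on polynomial horizons, and not for stationary laws. Trees with unbounded degrees are not covered.
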